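# A Topological Approach to the Limits of Dimensionality Reduction in Adsorption-Isotherm and Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Yao, Li and Zhang estimate a $D$-dimensional adsorption-isotherm parameter by sampling $d$ coordinates of a continuous reparametrization and restoring the others by least squares. We determine how small $d$ can be if the labeled parameter is to be restored uniformly over a compact parameter set. Suppose that the model has $k$ exchangeable components with $p$ parameters each, so that $D=kp$, and that all components may coincide at an interior point. If the signal identifies the components up to labels, consistent restoration is possible exactly when
$$d\ \ge\ p\lfloor k/2\rfloor+\lceil k/2\rceil-1.$$
Necessity follows from a Borsuk–Ulam theorem for rearrangements and needs no identifiability. Sufficiency follows from a piecewise linear change of coordinates. For smooth models, no rate faster than $n^{-1/6}$ is possible when $d<D-p$. If each component carries a weight that may vanish, as in the one-solute Langmuir model, restoration requires $d\ge D-p$, and this is sharp when the signal identifies the mixing measure. In that Langmuir model, therefore, at most two coordinates can be restored, whatever the number of sites.

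## 1. Introduction

In preparative chromatography, the adsorption isotherm is usually modeled as a sum of contributions from several types of adsorption site. Its parameters are inferred by matching a simulated chromatogram to a recorded one. The sites enter the isotherm symmetrically, so the problem shares the difficulties of finite mixtures, including label switching (Stephens, 2000; Jasra, Holmes and Stephens, 2005).

Su, Yao, Li and Zhang (2022) address these difficulties by writing the parameter as $\xi=g(\eta,\nu)$, with $g$ continuous and one-to-one. A Markov chain explores $\eta\in\mathbb R^d$, while $\nu\in\mathbb R^{D-d}$ is restored by gradient descent. The strategy is related to variable projection (Golub and Pereyra, 1973) and to the profile sampler (Lee, Kosorok and Fine, 2005). Its justification, parts (i) and (ii) of their Theorem 3.1, rests on their Assumption A.3, which asks for a unique best $\nu$ for each $\eta$. The method is proposed with $d\ll D$ in mind, although their simulations and their data example all have $d=D/2$. This paper asks how much a better choice of $g$ could gain.

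Suppose that $k$ exchangeable components, each of dimension $p$, may coincide at an interior parameter. We show that no $g$ satisfies A.3 at every interior true parameter unless $d$ is at least
$$d_*=d_*(k,p)=p\lfloor k/2\rfloor+\lceil k/2\rceil-1. \tag{1}$$
This number is always at least $D/3$. We also construct a reparametrization with $d=d_*$ in which $\eta$ determines the labeling. Hence $d_*$ is the exact threshold for uniformly consistent restoration in models identified up to labels. If the components carry weights that may vanish, the lower bound rises to $D-p$, and centering attains it whenever the mixing measure is identified.

Geometrically, $d_*$ is the least number of coordinates needed to lift the quotient map $(\mathbb R^p)^k\to(\mathbb R^p)^k/S_k$ to an embedding. Such lifts have been studied for coverings by Hansen (1978), for generic maps by Melikhov (2017), and with one extra coordinate by Gorelov (2024). Melikhov reduces the problem, in a range of dimensions, to the existence of an odd map on the set of double points. We follow that viewpoint, but our map is neither a covering nor generic.

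The classical Borsuk–Ulam theorem gives the lower bound $p\lfloor k/2\rfloor$, and centering gives the upper bound $p(k-1)$. The coincidence theorem of Cohen and Lusk (1976) gives the correct lower bound $p+1$ for $k=3$. To our knowledge, the general formula (1) is new. Dym, Lawrence and Siegel (2024) study the different problem of choosing one labeling continuously.

Section 2 sets up the models and the restoration problem. Section 3 states the results, Section 4 applies them to examples, and Section 5 discusses their limitations. Complete proofs are in the supplementary material, which follows Section 5.

## 2. Modeling of exchangeable components

This section describes the parameter-to-signal maps, the observation model, and the difficulty that labels cause.

### 2.1. Mathematical background

For one solute and $k$ sites, the Langmuir isotherm is
$$q(C)=\sum_{i=1}^k\frac{a_iC}{1+b_iC},\qquad a_i\ge0,\quad b_i>0. \tag{2}$$
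The chromatogram $R(\xi,t)$ is the outlet concentration of a convection–diffusion equation in which the unknown parameters appear only through $q$. We use no other property of that equation.

In general, let $k\ge2$, $p\ge1$, $D=kp$ and $\xi=(\theta_1,\dots,\theta_k)\in(\mathbb R^p)^k$. A permutation $\sigma\in S_k$ acts by reordering the components, and we call $\sigma\xi$ a *rearrangement* of $\xi$. Model (2) has $p=2$ and $\theta_i=(a_i,b_i)$. The competitive two-solute model has $p=4$. We write $|\cdot|$ for the Euclidean norm.

### 2.2. A statistical model

Let $\Xi\subset\mathbb R^D$ be compact, let $\mathcal T$ be a compact interval, and let $R$ be continuous on $\Xi\times\mathcal T$. We observe $\mathbf r=(r_1,\dots,r_n)$, where
$$r_j=R(\xi,t_j)+\epsilon_j,\qquad \epsilon_j\ \text{i.i.d.}\ N(0,\tau^2),\quad\tau>0.$$
The empirical distribution of the $t_j$ converges weakly to the uniform law on $\mathcal T$. We write $R(\xi)$ for the function $R(\xi,\cdot)$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the normalized empirical norm and inner product.

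A *reduction of dimension $d$* is a continuous injective map
$$G=(\eta,\nu):\Xi\to\mathbb R^d\times\mathbb R^{D-d},$$
with inverse $g$. This is the class allowed by Su et al. To isolate the restoration step, we reveal the true value of $\eta$ and define the minimax restoration risk
$$M_n(d)=\inf_G\ \inf_{\hat\xi}\ \sup_{\xi\in\Xi}\ \mathbb E_\xi\big|\hat\xi(\eta(\xi),\mathbf r)-\xi\big|.$$
The second infimum is over all estimators. The risk is nonincreasing in $d$.

### 2.3. Difficulties in restoration

For a true parameter $\xi^*$, put $L(\xi)=\int_{\mathcal T}\{R(\xi,t)-R(\xi^*,t)\}^2dt$. Assumption A.3 holds at $\xi^*$ if there are constants $a,c,\kappa>0$ and a function $h$, with graph in $G(\Xi)$, such that
$$L(g(\eta,\nu))-L(g(\eta,h(\eta)))\ge\min\{a|\nu-h(\eta)|^\kappa,\,c\}\quad\text{on }G(\Xi). \tag{A.3}$$
If $L(g(\eta,\nu))=0$, the left side is nonpositive, so $\nu=h(\eta)$. Thus
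$$\text{(A.3) at }\xi^*\ \Longrightarrow\ \eta\text{ is injective on }\{\xi\in\Xi:R(\xi)=R(\xi^*)\}. \tag{3}$$
In particular, $\eta$ must distinguish the rearrangements of $\xi^*$.

An affine $\eta$ can do this for all parameters only if $d\ge D-p$. Indeed, if $\sigma$ is a $k$-cycle, the differences $\sigma\xi-\xi$ fill a subspace of dimension $D-p$. The question is how much nonlinearity helps.

## 3. Main results

We first state the geometric theorem, then its statistical consequences, and finally the stronger bound for models with weights.

### 3.1. A sharp Borsuk–Ulam theorem for rearrangements

**Theorem 3.1.** *Let $k\ge2$, $p\ge1$, and let $d_*$ be given by (1).*

*(i) There is $c=c(k,p)>0$ with the following property. Let $\mathcal B\subset\mathbb R^D$ be a closed ball of radius $\rho$ centered at a point $(\theta_0,\dots,\theta_0)$, and let $\eta:\mathcal B\to\mathbb R^d$ be continuous, with $d<d_*$. Then the concentric ball of radius $\rho/2$ contains a point $x$ and a rearrangement $y$ of $x$ such that*
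$$\eta(x)=\eta(y),\qquad |x-y|\ge c\rho.$$

*(ii) There are a piecewise linear homeomorphism $(\eta,\nu):\mathbb R^D\to\mathbb R^{d_*}\times\mathbb R^{D-d_*}$ and a constant $K$ such that, for all $x,x'\in\mathbb R^D$,*
$$|x-x'|\le K\Big\{|\eta(x)-\eta(x')|+\min_{\sigma\in S_k}|\sigma x-x'|\Big\}. \tag{4}$$

Thus exactly $D-d_*=(p-1)\lceil k/2\rceil+1$ coordinates can be dropped without losing the labels, against $p$ for affine maps. By (4), an estimate of the unlabeled components, together with $\eta$, gives an estimate of the labeled parameter with the same order of accuracy. The proof is in Sections S1 and S2.

### 3.2. Limits of dimensionality reduction and restoration

The results below use different subsets of the following assumptions.

- **(B.1)** $\Xi$ contains a closed ball centered at a point $\xi_0=(\theta_0,\dots,\theta_0)$, and $R(\sigma\xi)=R(\xi)$ on this ball for all $\sigma\in S_k$.
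- **(B.2)** If $\xi,\xi'\in\Xi$ and $R(\xi)=R(\xi')$, then $\xi'$ is a rearrangement of $\xi$.
- **(B.3)** We have $p\ge2$ and $\theta_i=(w_i,\mu_i)\in\mathbb R\times\mathbb R^{p-1}$. For some $0<w_-<w_+$ and some closed ball $B$,
$$\Xi=\Big\{\xi:\ w_i\ge0,\ \ w_-\le\sum_iw_i\le w_+,\ \ \mu_i\in B\Big\}.$$
The signal depends on $\xi$ only through the mixing measure $\sum_iw_i\delta_{\mu_i}$.

Assumption B.1 says that the components are exchangeable and may coincide. Assumption B.2 says that labels are the only source of nonidentifiability. Assumption B.3 describes model (2) and Gaussian mixtures with unknown weights, where empty or repeated components are a further source. All lower bounds below remain valid if $\Xi$ is enlarged.

**Theorem 3.2.**

*(i) Suppose that B.1 holds and $d<d_*$. Then $\inf_nM_n(d)>0$, and every reduction of dimension $d$ violates (A.3) at some interior true parameter.*

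*(ii) Suppose that B.2 holds and $d\ge d_*$. Then $M_n(d)\to0$.*

*(iii) Suppose that B.1 holds. Let $j\ge3$ be odd, and let $R$ be $j$ times continuously differentiable in $\xi$ on the ball in B.1, with derivatives bounded uniformly in $t$. If*
$$D-d>\sum_{l<j,\ l\text{ odd}}\binom{p+l-1}{l}, \tag{5}$$
*then $M_n(d)\ge c\,n^{-1/(2j)}$ for some $c>0$ and all $n$. In particular, for $j=3$, we have $M_n(d)\ge c\,n^{-1/6}$ whenever $d<D-p$.*

*(iv) Suppose that B.1 and B.2 hold and $d<d_*$. For every reduction of dimension $d$ there are nonempty open sets $U\subset\Xi$ and $U'\subset\mathbb R^d$, and two disjoint closed balls in $\mathbb R^{D-d}$, with the following property. If $\xi^*\in U$, then with probability tending to one, for all $\eta\in U'$, the function $\nu\mapsto\|R(g(\eta,\nu))-\mathbf r\|_n$ has a local minimizer in the interior of each ball.*

Parts (i) and (ii) locate the threshold for consistency. Part (iii) shows that going below $D-p$ costs the parametric rate. Part (iv) shows that the obstruction is not confined to a null set: below $d_*$, the inner optimization is multimodal for an open set of true parameters. The proof is in Section S3.

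### 3.3. Weights and the centered reduction

The *centered reduction* has dimension $D-p$. With bars denoting averages over the components, it is
$$\eta=(\theta_i-\bar\theta)_{i<k},\qquad\nu=\bar\theta. \tag{6}$$
Under B.3 we use instead
$$\eta=\Big(\frac{w_i}{\sum_lw_l},\ \mu_i-\bar\mu\Big)_{i<k},\qquad \nu=\Big(\sum_lw_l,\ \bar\mu\Big). \tag{7}$$

**Theorem 3.3.** *Suppose that B.3 holds.*

*(i) Let $\xi^*$ be an interior point with exactly $k_0$ distinct locations $\mu_i$. If a reduction of dimension $d$ satisfies (A.3) at $\xi^*$, then $d\ge p(k-k_0)$.*

*(ii) If $d<D-p$, then $\inf_nM_n(d)>0$.*

*(iii) If $R(\xi)$ determines the mixing measure, then $M_n(D-p)\to0$.*

Part (i) concerns a single true parameter, so it applies even to a reduction designed with full knowledge of $\xi^*$. Taking $k_0=1$ shows that (A.3) at all interior points requires $d\ge D-p$.

On small parameter sets, this dimension is also sufficient for (A.3). We treat two cases together.

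- Under B.1, use (6). Put $\nu_0=\theta_0$ and $R_1(\nu)=R(\nu,\dots,\nu)$, and let $\Xi_\rho=\{\xi:\max_i|\theta_i-\theta_0|\le\rho\}$.
- Under B.3, use (7). Fix $\nu_0=(w_0,\mu_0)$ in the interior of $[w_-,w_+]\times B$, and let $R_1(w,\mu)$ be the signal of $w\delta_\mu$. Let $\Xi_\rho$ be the part of $\Xi$ where $|\sum_iw_i-w_0|\le\rho$ and $\max_i|\mu_i-\mu_0|\le\rho$.

**Proposition 3.4.** *In either case, suppose that $R$ has first and second derivatives in $\xi$ on a neighborhood of $\Xi$, jointly continuous in $(\xi,t)$. Suppose also that the $p$ partial derivatives of $R_1$ at $\nu_0$ are linearly independent in $L^2(\mathcal T)$. Take $\Xi_\rho$ as the parameter set, with $\rho$ small enough. Then the centered reduction satisfies (A.3) at every $\xi^*\in\Xi_\rho$, with $\kappa=2$ and constants independent of $\xi^*$. Moreover, $M_n(D-p)=O(n^{-1/2})$.*

Theorem 3.3 and Proposition 3.4 are proved in Section S4.

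## 4. Examples

We now apply the results to the three kinds of signal considered by Su et al., and then to two common constraints.

### 4.1. Gamma mixtures

Let $R$ be a sum of $k$ Gamma densities with unknown shapes and scales, observed on $\mathcal T\subset(0,\infty)$. Distinct Gamma densities are linearly independent (Teicher, 1963), and by analyticity they remain so on $\mathcal T$. Hence B.2 holds. The two parameter derivatives of a density are that density times nonconstant affine functions of $\log t$ and of $t$, so they are independent. On a small set $\Xi_\rho$ we obtain three regimes.

| Sampled dimension | Restoration risk |
|---|---|
| $d<k-1+\lfloor k/2\rfloor$ | bounded away from zero |
| $k-1+\lfloor k/2\rfloor\le d<2k-2$ | tends to zero, but no faster than $n^{-1/6}$ |
| $d\ge2k-2$ | $O(n^{-1/2})$ |

### 4.2. Gaussian mixtures

Let $R(\xi,t)=\sum_iw_i\phi(t-\mu_i)$, with $\phi$ the standard normal density and $\Xi$ as in B.3. The mixing measure is identified, so the threshold for consistent restoration is exactly $2k-2$. Since $\phi$ and $\phi'$ are independent, this is also the least dimension for which (A.3) can hold at all interior points of a small $\Xi_\rho$.

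Simulation Case 2 of Su et al. has $k=4$ and $d=4$. Without an ordering constraint, labels alone force $d\ge5$, and vanishing weights force $d\ge6$. These bounds concern guarantees over all true parameters, so they do not contradict good performance at the well-separated parameter used in that experiment.

### 4.3. Adsorption isotherms

Model (2) satisfies B.3 with $(w_i,\mu_i)=(a_i,b_i)$. For any column, injection profile and number of sites, (A.3) at all interior parameters therefore forces $D-d\le2$.

For two sites, Su et al. restore $\nu=(a_1+a_2,\,b_1+b_2)$ and sample the two proportions. No continuous reparametrization can restore more coordinates. For their eight-parameter two-solute model, $d_*(2,4)=4$, so at least four coordinates must be sampled if the sites may coincide.

### 4.4. Ordering and separation constraints

Suppose that $p\ge2$ and that the components are sorted by their first coordinates, with ties allowed. Two sorted rearrangements have the same vector of first coordinates, so they can differ only in the remaining ones. Conversely, the sorted region contains the subspace where all first coordinates vanish. By Theorem 3.1, the least dimension of a continuous map that distinguishes sorted rearrangements is exactly $d_*(k,p-1)$. This is still at least $k-1$.

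Suppose instead that the components are bounded and at mutual distance at least $\delta$. Then $\eta=\sum_i\varepsilon^i\theta_i\in\mathbb R^p$ distinguishes rearrangements for small $\varepsilon$, because the first differing component dominates the sum. The growth of $d_*$ with $k$ thus comes from collisions between components.

However, the saving is ill-conditioned. Let $\eta$ be 1-Lipschitz on the $\delta$-separated part of the ball in Theorem 3.1(i), with $d<d_*$. Extend it to the ball by Kirszbraun's theorem, apply part (i), and move $x$ by $O(\delta)$ to separate its components. For small $\delta$, this gives two separated rearrangements at distance at least $c\rho/2$ whose $\eta$-values differ by $O(\delta)$.

## 5. Conclusion

When exchangeable components may coincide, a continuous reparametrization that permits uniform restoration must leave at least a third of the coordinates to be sampled. The exact number is $d_*$ for models identified up to labels. It is $D-p$ for models with possibly vanishing weights and an identified mixing measure.

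The results have three limitations. First, they concern restoration of the labeled parameter. They do not say that a sampler with smaller $d$ must fit the signal or the unlabeled components poorly.

Second, we have not shown that the map in Theorem 3.1(ii) satisfies (A.3). In the unweighted setting of Proposition 3.4, the least dimension for (A.3) itself is only known to lie between $d_*$ and $D-p$. The rates in Theorem 3.2(iii) are also lower bounds only.

Third, we have not verified the identification and regularity hypotheses of the upper bounds for the chromatography equation. The lower bounds in Section 4.3 do not need them.

## Supplementary material

We use the Borsuk–Ulam theorem in the following form (Matoušek, 2003). A continuous map from the boundary of a centered cube or ball in $\mathbb R^N$ to $\mathbb R^d$, with $d<N$, takes equal values at some pair $z,-z$.

Write $t_+=\max(t,0)$, and let $\bar t$ be the point of $[-1,1]$ nearest to $t$.

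### S1. Proof of Theorem 3.1(i)

A *family of dimension $N$ on $a$ components* is a continuous map $\varphi:\mathbb R^N\to(\mathbb R^p)^a$ with two properties:

- $\varphi(-s)$ is a rearrangement of $\varphi(s)$ for every $s$;
- $\varphi(-s)\ne\varphi(s)$ whenever $\|s\|_\infty>1$.

On one component, the zero map is a family of dimension $0$. On two components, $s\mapsto(s,-s)$ is a family of dimension $p$. The next lemma gains one dimension each time two families are joined.

**Lemma S1.** *Given families $\varphi$ and $\psi$ of dimensions $N$ and $N'$, on $a$ and $a'$ components, there is a family of dimension $N+N'+1$ on $a+a'$ components.*

*Proof.* The idea is to slide the second block until it touches the first, and then to pull the shared point away. For $z=(s,s',t)$, define
$$b(z)=\frac{1+\bar t}{2}\{\varphi_1(-s)-\psi_1(s')\}+\frac{1-\bar t}{2}\{\varphi_1(s)-\psi_1(-s')\}\in\mathbb R^p.$$
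Then $b(-z)=b(z)$. Put
$$\chi^0(z)=(\varphi(s),\ \psi(s')+b(z)),$$
where $b(z)$ is added to every component of the second block. Within each block, $\chi^0(-z)$ is a rearrangement of $\chi^0(z)$.

Fix a unit vector $u\in\mathbb R^p$. Obtain $\chi(z)$ from $\chi^0(z)$ by adding $(-t-1)_+u$ to the first component of the first block, and $(t-1)_+u$ to the first component of the second block. The map $\chi$ is continuous, and it equals $\chi^0$ when $|t|\le1$.

Let $t>1$. In $\chi^0(z)$, the component that moves is at $\psi_1(s')+b(z)=\varphi_1(-s)$. In $\chi^0(-z)$, the component that moves is also at $\varphi_1(-s)$. Both move by $(t-1)u$, so $\chi(-z)$ is a rearrangement of $\chi(z)$. Exchanging $z$ and $-z$ covers $t<-1$.

The sum of the first-block components of $\chi(z)-\chi(-z)$ is $\{(-t-1)_+-(t-1)_+\}u$. This is nonzero when $|t|>1$. When $|t|\le1$,
$$\chi(z)-\chi(-z)=(\varphi(s)-\varphi(-s),\ \psi(s')-\psi(-s')),$$
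which is nonzero if $\|s\|_\infty>1$ or $\|s'\|_\infty>1$. ∎

Split the $k$ components into $\lfloor k/2\rfloor$ pairs and, if $k$ is odd, one singleton. Joining these $\lceil k/2\rceil$ blocks gives a family $\chi$ of dimension $d_*$.

Let $Q$ be the boundary of $[-2,2]^{d_*}$, and rescale the values of $\chi$ so that $|\chi|\le1/2$ on $Q$. By compactness, $c=\min_Q|\chi(z)-\chi(-z)|$ is positive. Applying the Borsuk–Ulam theorem on $Q$ to
$$z\mapsto\eta\big((\theta_0,\dots,\theta_0)+\rho\chi(z)\big)$$
proves part (i). ∎

### S2. Proof of Theorem 3.1(ii)

Put $m=\lfloor k/2\rfloor$ and $e=k-1-m$, so that $d_*=pm+e$ and $e\le m$. The centered configurations form the space
$$V=\Big\{x:\sum_ix_i=0\Big\},\qquad\dim V=pm+pe\le2pm.$$
We first take $pm$ generic linear coordinates. The pairs that they fail to separate fall into $e$ classes, and each class costs one more coordinate. Finally, we make these functions part of a coordinate system.

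Call a map *PL* if it is continuous and its domain is a finite union of closed polyhedral cones, on each of which it is linear. We use standard dimension counts for semialgebraic sets and their fibers (Bochnak, Coste and Roy, 1998). We also use the following elementary case of a polyhedral error bound (compare Robinson, 1981).

**Lemma S2.** *If $F$ and $H$ are PL maps on the same domain, and $F(x)=0$ implies $H(x)=0$, then $|H|\le K|F|$ for some constant $K$.*

*Proof.* The image of $(F,H)$ is a finite union of polyhedral cones, so it is closed. Its unit vectors form a compact set on which the first component does not vanish. ∎

**Step 1: the rank and sign of a pair.** A *pair* is an ordered couple $(x,y)$ in which $y$ is a rearrangement of $x$. Define
$$Z(x,y)=\Big\{c\in\mathbb R^k:\sum_ic_i(\delta_{x_i}-\delta_{y_i})=0\Big\},\qquad \operatorname{rk}(x,y)=k-\dim Z(x,y).$$
The space $Z$ depends only on which components of $x$ and $y$ coincide, so it takes finitely many values. It has four properties.

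(a) The difference $x-y$ lies in
$$V_Z=\Big\{z\in(\mathbb R^p)^k:\sum_ic_iz_i=0\text{ for all }c\in Z\Big\}.$$
This space has dimension $p\operatorname{rk}(x,y)$. It lies in $V$ because $(1,\dots,1)\in Z$.

(b) The vector $x$ has at least $\operatorname{rk}(x,y)+1$ distinct components. Indeed, the measures $\delta_{x_i}-\delta_{y_i}$ have total mass zero and are supported on these components. In particular, the rank is at most $k-1=m+e$.

(c) If $y=\sigma x$, then $\operatorname{rk}(x,y)\le k-\operatorname{cyc}(\sigma)$, where $\operatorname{cyc}$ counts cycles, including fixed points. Indeed, the indicator of each cycle belongs to $Z$.

(d) For every pair $(x',y')$ sufficiently close to $(x,y)$, we have $Z(x',y')\subset Z(x,y)$. Indeed, every coincidence in the first pair also holds in the second. Hence $Z$ is locally constant on the pairs of a given rank.

**Lemma S3.** *For each $\ell>m$, the pairs of rank $\ell$ carry a locally constant function $\operatorname{sgn}$ with values $\pm1$, such that $\operatorname{sgn}(y,x)=-\operatorname{sgn}(x,y)$. It depends only on the pattern of coincidences.*

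*Proof.* Call $I\subset\{1,\dots,k\}$ *balanced* if its indicator belongs to $Z$. The index set can be partitioned into minimal nonempty balanced sets. If these all had at most two elements, then $\dim Z\ge\lceil k/2\rceil$ and the rank would be at most $m$.

So some minimal balanced set has at least three elements. Let $I$ be the first one in a fixed ordering of subsets. It depends only on $Z$.

There is a permutation $\pi$ of $I$ with $y_i=x_{\pi(i)}$ for $i\in I$. By minimality, every such permutation is a single cycle on $I$. If $x_i=x_j$ for distinct $i,j\in I$, composing with the transposition of $i$ and $j$ would give another such permutation of opposite parity. That is impossible, so the $x_i$ with $i\in I$ are distinct and $\pi$ is unique.

Let $i_1<i_2<i_3$ be the three smallest elements of $I$. Set $\operatorname{sgn}=+1$ if the cycle $\pi$, started at $i_1$, reaches $i_2$ before $i_3$, and $\operatorname{sgn}=-1$ otherwise. Exchanging $x$ and $y$ preserves $Z$ and inverts $\pi$, so it reverses the sign.

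A nearby pair of the same rank has the same $Z$, by (d), and so the same $I$. Its coincidences also hold for $(x,y)$, so its cycle equals $\pi$ by uniqueness. ∎

**Step 2: generic linear coordinates.** There is a linear map $\lambda:V\to\mathbb R^{pm}$ with the following properties.

- **(G1)** It has maximal rank on $V$, on each $V_Z$, and on the kernels and images of all the maps $\sigma\pm1:V\to V$.
- **(G2)** No three distinct rearrangements of a point of $V$ have the same image.
- **(G3)** If $x\in V$ and $\lambda x=\lambda\sigma x=0$, then $\sigma x=\pm x$.

Condition G1 involves finitely many subspaces, so it holds for almost every $\lambda$.

Three distinct rearrangements $x,\sigma x,\sigma'x$ lie on a sphere, so $\sigma x-x$ and $\sigma'x-x$ are linearly independent. For fixed $x$, the maps $\lambda$ that annihilate both vectors have codimension $2pm$. We may take $|x|=1$, so $x$ varies in a set of dimension at most $2pm-1$. The maps violating G2 therefore form a semialgebraic set of positive codimension.

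The same count proves G3, since $x$ and $\sigma x$ are independent unless $\sigma x=\pm x$.

Fix such a $\lambda$. Let $W$ be the set of pairs $(x,y)$ with $x\in V$, $x\ne y$ and $\lambda x=\lambda y$. By (a) and G1, every pair in $W$ has rank greater than $m$.

Let $\Sigma$ be the set of $\sigma$ such that $(x,\sigma x)\in W$ for some $x$. By (c),
$$\operatorname{cyc}(\sigma)\le k-m-1\le m\qquad(\sigma\in\Sigma). \tag{8}$$
For $\sigma\in\Sigma$, put $U_\sigma=\{x\in V:\lambda\sigma x=\lambda x\}$. We claim that
$$\dim U_\sigma=pe\quad\text{and}\quad\lambda\text{ is injective on }U_\sigma. \tag{9}$$
The image of $\sigma-1$ has dimension $p(k-\operatorname{cyc}\sigma)>pm$. So $\lambda(\sigma-1)$ has rank $pm$ by G1, which gives the first claim.

If $x\in U_\sigma$ and $\lambda x=0$, then $\sigma x=\pm x$ by G3. Both eigenspaces have dimension at most $p\operatorname{cyc}(\sigma)\le pm$. Hence $x=0$ by G1, which gives the second claim.

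**Step 3: one coordinate for each remaining rank.** We use the observation that, without triple points, a sign on double points can be realized by a function (see Melikhov, 2017, Remark 1.3). Here we must also control limits in which the two members of a pair merge.

For $1\le j\le e$, let $A_j^\pm$ be the set of $x$ for which some $(x,y)\in W$ has rank $m+j$ and sign $\pm1$. Define on $V$
$$f_j(x)=\operatorname{dist}_\infty\big(x,\ A_j^-\cup\{0\}\big),$$
where the distance is taken in the maximum norm. The set $A_j^-$ is a finite Boolean combination of linear subspaces. Its closure is therefore a finite union of subspaces, and $f_j$ is PL.

We claim that $f_j>0$ on $A_j^+$. Let $(x,y)\in W$ have rank $m+j$ and sign $+1$, and note that $x\ne0$. If $f_j(x)=0$, there is a sequence $x^{(l)}\to x$ in $A_j^-$. Passing to a subsequence, we find one $\sigma\in\Sigma$ such that all the pairs $(x^{(l)},\sigma x^{(l)})$ lie in $W$, with rank $m+j$ and sign $-1$.

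In the limit, $\lambda\sigma x=\lambda x$. By (b), $x$ has more than $m$ distinct components, so (8) gives $\sigma x\ne x$. By G2, $\sigma x=y$. Thus pairs of sign $-1$ converge to a pair of the same rank and sign $+1$, contradicting Lemma S3. This proves the claim.

If $(x,y)\in W$ has rank $m+j$, one of its members lies in $A_j^+$ and the other in $A_j^-$. Hence $f=(f_1,\dots,f_e)$ separates every pair in $W$.

**Step 4: completion to a coordinate system.** If $k=2$, then $e=0$, and we simply take $\eta=x_1-x_2$ and $\nu=\bar x$. So assume that $e\ge1$.

For each $\sigma$, apply Lemma S2 to $F(x)=(\lambda,f)(x)-(\lambda,f)(\sigma x)$ and $H(x)=x-\sigma x$. This gives $|f(x)-f(y)|\ge c|x-y|$ on $W$, for some $c>0$. We may therefore add to $f$ any linear map of norm less than $c$ without losing separation.

After such a perturbation, put
$$W_j=\{(x,y)\in W: f_i(x)=f_i(y)\text{ for all }i\le j\}.$$
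Then $W_e$ is empty. For a fixed pair in $W$, membership in $W_j$ imposes $j$ independent affine conditions on the perturbation. Since $\dim W\le pe$ by (9), we can choose the perturbation so that $\dim W_j\le pe-j$ for all $j$.

Let $X_j$ consist of $0$ and the closure of the set of members of pairs in $W_j$. It is a finite union of polyhedral cones, of dimension at most $pe-j$. It lies in $\{0\}\cup\bigcup_{\sigma\in\Sigma}U_\sigma$, so $\lambda$ is finite-to-one on $X_j$ by (9).

We now construct, for $1\le j\le e$, PL homeomorphisms
$$G_j=(\lambda,u_2,\dots,u_j,v):V\to\mathbb R^{pm}\times\mathbb R^{j-1}\times\mathbb R^{pe-j+1}$$
such that $u_i=f_i$ on $X_{i-1}$ for $2\le i\le j$. The construction repeats a shearing trick of Klee (1955). For $j=1$, complete $\lambda$ to a linear isomorphism.

Suppose that $G_j$ is given, with $j<e$. The set
$$E=\{v(x)-v(x'):x,x'\in X_j,\ \lambda x=\lambda x'\}\subset\mathbb R^{pe-j+1}$$
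is a symmetric cone. Its dimension is at most $pe-j$, because $\lambda$ is finite-to-one on $X_j$. So some line through the origin meets $E$ only at $0$. After a linear change of $v$, this line is the first coordinate axis.

Write $v=(v_1,v')$ and $P=(\lambda,u_2,\dots,u_j,v')$. The map $P$ is injective on $X_j$. Indeed, if $P(x)=P(x')$, then $v(x)-v(x')$ lies both in $E$ and on the first axis, so $G_j(x)=G_j(x')$.

Consequently, there is a PL function $\omega$ on $P(X_j)$ with
$$\omega\circ P=f_{j+1}-v_1\quad\text{on }X_j.$$
It extends to a PL function on the whole target space of $P$. To see this, subdivide that space into simplicial cones, so that $P(X_j)$ is a union of cones on which $\omega$ is linear. Assign the value zero on all other rays, and extend linearly on each cone.

Put $u_{j+1}=v_1+\omega\circ P$ and $G_{j+1}=(\lambda,u_2,\dots,u_{j+1},v')$. This is $G_j$ followed by an invertible shear, which completes the induction.

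It remains to insert $f_1$, for which we use the mean. For $x\in\mathbb R^D$, let $z=\bar x\in\mathbb R^p$ and $x^\circ=(x_i-\bar x)_i\in V$. With the coordinates of $G_e$, define
$$\eta(x)=\big(\lambda x^\circ,\ z_1+f_1(x^\circ),\ u_2(x^\circ),\dots,u_e(x^\circ)\big),\qquad \nu(x)=\big(v(x^\circ),\ z_2,\dots,z_p\big).$$
These coordinates include $G_e(x^\circ)$, which determines $x^\circ$, and they then determine $z$. So $(\eta,\nu)$ is a PL homeomorphism, and $\eta$ has $pm+e=d_*$ coordinates.

Suppose that $y\ne x$ is a rearrangement of $x$ with $\eta(y)=\eta(x)$. The means agree, so $(x^\circ,y^\circ)\in W_1$. If this pair lies in $W_j$ with $j<e$, then both members lie in $X_j$, where $u_{j+1}=f_{j+1}$. Hence the pair lies in $W_{j+1}$. By induction it lies in the empty set $W_e$, a contradiction.

**Step 5: the Lipschitz bound.** For all $k\ge2$, Lemma S2 now gives $|x-\sigma x|\le K_1|\eta(x)-\eta(\sigma x)|$ for every $\sigma$. The PL map $\eta$ is Lipschitz, say with constant $K_2$. Therefore
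$$|x-x'|\le|x-\sigma x|+|\sigma x-x'|\le K_1|\eta(x)-\eta(x')|+(K_1K_2+1)|\sigma x-x'|.$$
Minimizing over $\sigma$ proves (4). ∎

### S3. Proof of Theorem 3.2

We begin with a standard uniform law (compare Jennrich, 1969). The family $\{R(\xi):\xi\in\Xi\}$ is compact in the supremum norm. Approximating it by a finite net, and using the convergence of the design and the law of large numbers, gives
$$\sup_{\xi,\xi^*\in\Xi}\Big|\,\|R(\xi)-R(\xi^*)-\epsilon\|_n^2-\|\epsilon\|_n^2-|\mathcal T|^{-1}\|R(\xi)-R(\xi^*)\|_{L^2}^2\Big|\to0 \tag{10}$$
in probability.

*Part (i).* Apply Theorem 3.1(i) on the ball in B.1. The resulting interior points $x$ and $y$ have the same signal and the same $\eta$. Every estimator has the same distribution under both, so its risk at one of them is at least $|x-y|/2\ge c\rho/2$. By (3), (A.3) fails at $x$.

*Part (ii).* It suffices to take $d=d_*$ and the reduction of Theorem 3.1(ii). By B.2, the map $\xi\mapsto(\eta(\xi),R(\xi))\in\mathbb R^d\times L^2(\mathcal T)$ is injective. It is continuous on a compact set, so its inverse is uniformly continuous.

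Let $\hat\xi$ be a measurable least squares estimator over $\{\xi\in\Xi:\eta(\xi)=\eta(\xi^*)\}$. By (10), $\|R(\hat\xi)-R(\xi^*)\|_{L^2}\to0$ in probability, uniformly in $\xi^*$. The same then holds for $|\hat\xi-\xi^*|$. Since $\Xi$ is bounded, the risk tends to zero uniformly.

*Part (iii).* We combine moment matching, as in Heinrich and Kahn (2018), with the antipodal argument used for nonlinear widths by DeVore, Howard and Micchelli (1989).

For a multi-index $\alpha\in\mathbb N^p$ of total degree $|\alpha|$, let $P_\alpha(x)=\sum_ix_i^\alpha$. On the sphere $|x|=\varepsilon$, consider the map whose coordinates are $\eta(\xi_0+x)$ and all the $P_\alpha(x)$ with $|\alpha|$ odd and less than $j$. By (5), it has fewer than $D$ coordinates. The Borsuk–Ulam theorem gives an $x$ with
$$\eta(\xi_0+x)=\eta(\xi_0-x),\qquad P_\alpha(x)=0\quad\text{for all odd }|\alpha|<j.$$

Each homogeneous term in the Taylor expansion of $R(\cdot,t)$ at $\xi_0$ is invariant under rearrangement. The real polynomials with this invariance are generated by the power sums $P_\alpha$ (Weyl, 1939). A product of power sums of odd total degree contains a factor of odd degree. So all odd Taylor terms of degree less than $j$ vanish at $\pm x$, while the even terms agree. Thus
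$$\sup_t|R(\xi_0+x,t)-R(\xi_0-x,t)|\le K\varepsilon^j,$$
with $K$ independent of the reduction.

The Kullback–Leibler divergence between the two data distributions is at most $nK^2\varepsilon^{2j}/(2\tau^2)$. Take $\varepsilon=c'n^{-1/(2j)}$, with $c'$ smaller than the radius of the ball and so small that this bound is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two parameters are $2\varepsilon$ apart, so the two risks sum to at least $\varepsilon$. Hence $M_n(d)\ge\varepsilon/2$.

*Part (iv).* Take $x$ and $y$ as in part (i), and put $\eta_0=\eta(x)$. By invariance of domain, $G(x)$ and $G(y)$ are interior points of $G(\Xi)$.

For $\xi^*=x$, the function $\nu\mapsto L(g(\eta_0,\nu))$ vanishes at the distinct points $\nu(x)$ and $\nu(y)$. It has finitely many zeros by B.2. Choose small disjoint closed balls around these two points, with no zeros on their boundaries.

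For each ball, the minimum on the boundary exceeds the value at the center by a positive margin. By continuity, a uniform positive margin remains for all $\xi^*$ near $x$ and all $\eta$ near $\eta_0$. By (10), the same holds for the empirical loss with probability tending to one. Its minimum over each ball is then attained in the interior. ∎

### S4. Proofs of Theorem 3.3 and Proposition 3.4

*Proof of Theorem 3.3.* For $p=2$, a spare component can either move in two directions with zero weight, or stay on an existing atom and gain weight. It thus traces out a triod. The argument below adapts the classical nonembeddability of products of triods; see Skopenkov (2003).

(i) We may assume that $k_0<k$. Write the true mixing measure as $\sum_{j\le k_0}\alpha_j\delta_{m_j}$, with $\alpha_j>0$ and $m_j$ in the interior of $B$. Let
$$z=(t_i,s_i)_{i>k_0}\in[-2,2]^{p(k-k_0)},\qquad t_i\in\mathbb R,\quad s_i\in\mathbb R^{p-1}.$$
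Define a parameter $\varphi(z)$ as follows. For $i>k_0$, put
$$w_i=\varepsilon(t_i-1)_+,\qquad \mu_i=m_1+\varepsilon\,\frac{1-\bar t_i}{2}\,s_i.$$
For $j\le k_0$, put $(w_j,\mu_j)=(\alpha_j,m_j)$, except that $w_1=\alpha_1-\sum_{i>k_0}w_i$.

For small $\varepsilon$, all these parameters lie in $\Xi$. A spare component with positive weight has $t_i>1$ and so sits at $m_1$. Hence every $\varphi(z)$ has the true mixing measure.

For $i>k_0$, the $i$th component of $\varphi(z)-\varphi(-z)$ is
$$\varepsilon\big((t_i-1)_+-(-t_i-1)_+,\ s_i\big).$$
Thus $|\varphi(z)-\varphi(-z)|\ge\varepsilon$ on the boundary of the cube. If $d<p(k-k_0)$, the Borsuk–Ulam theorem gives a boundary point with $\eta(\varphi(z))=\eta(\varphi(-z))$. This contradicts (3).

(ii) Apply the same construction to an interior point with $k_0=1$. For every reduction with $d<D-p$, it gives two parameters with the same signal and the same $\eta$, at distance at least $\varepsilon$. Hence $M_n(d)\ge\varepsilon/2$.

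(iii) Use the reduction (7). The mixing measure determines its total mass $w=\sum_iw_i$ and its mean $\sum_i(w_i/w)\mu_i$. The value of $\eta$ determines $\sum_i(w_i/w)(\mu_i-\bar\mu)$. Subtracting gives $\bar\mu$. So $\xi\mapsto(\eta(\xi),R(\xi))$ is injective, and the proof of Theorem 3.2(ii) applies. ∎

*Proof of Proposition 3.4.* Put $F_\eta(\nu)=R(g(\eta,\nu))$ and $J=\partial R_1(\nu_0)$. For fixed $\eta$, the admissible values of $\nu$ form a compact convex set $N_\eta$. If all the deviations $\theta_i-\bar\theta$, or all the $\mu_i-\bar\mu$ in the weighted case, are zero, then $F_\eta=R_1$ near $\nu_0$.

By compactness, as $\rho\to0$,
$$\partial_\nu F_\eta(\nu)\to J,\qquad F_\eta(\nu)-R(\xi^*)\to0,$$
uniformly in $t$, in $(\eta,\nu)\in G(\Xi_\rho)$ and in $\xi^*\in\Xi_\rho$. The second derivatives of $F_\eta$ stay bounded.

The Hessian of $\nu\mapsto L(g(\eta,\nu))$ therefore converges uniformly to twice the Gram matrix of $J$, which is positive definite. For small $\rho$, the loss is uniformly strongly convex on $N_\eta$. Taking $h(\eta)$ to be its minimizer gives (A.3) with $\kappa=2$.

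The same convergence, together with that of the empirical Gram matrix, gives
$$\|F_\eta(\nu)-F_\eta(\nu')\|_n\ge c|\nu-\nu'|\qquad(\nu,\nu'\in N_\eta)$$
for small $\rho$ and large $n$. Let $G(\xi^*)=(\eta,\nu^*)$, and let $\hat\nu$ be the least squares estimator over $N_\eta$. Then
$$c^2|\hat\nu-\nu^*|^2\le2\langle\epsilon,F_\eta(\hat\nu)-F_\eta(\nu^*)\rangle_n\le2|\hat\nu-\nu^*|\sup_{\nu\in N_\eta}\big|\langle\epsilon,\partial_\nu F_\eta(\nu)\rangle_n\big|.$$

Each coordinate of the last process is centered Gaussian with standard deviation $O(n^{-1/2})$. Its increments have standard deviation $O(n^{-1/2}|\nu-\nu'|)$, and its index set is a bounded subset of $\mathbb R^p$. By Dudley's entropy bound, the expected supremum is $O(n^{-1/2})$, uniformly in $\eta$. Since $g$ is Lipschitz in $\nu$, uniformly in $\eta$, we obtain $M_n(D-p)=O(n^{-1/2})$. ∎
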